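# A sharp step-size threshold for Oja's process at a defective eigenvalue, with fresh or accumulated observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monnez and Skiredj proved almost sure convergence theorems for Oja's process when the mean matrix $B$ is symmetric for some metric $Q$. They allow all steps of order $n^{-\alpha}$, $1/2<\alpha\le1$, and updates based either on fresh data or on all past data. We determine how far this extends to defective matrices. We take bounded i.i.d. observations with nondegenerate noise, invertible updates, nonincreasing steps and an absolutely continuous initial vector. Suppose that a real eigenvalue of $B$ lies strictly to the right of the others, and that its largest Jordan block has size $k\ge2$. Then both processes converge almost surely if $\alpha>1-1/(2k)$, and almost surely fail to converge otherwise. For a single Jordan block, the transition occurs at steps $a\,n^{-1+1/(2k)}(\log\log n)^{-1/(2k)}$, and we characterize the critical value of $a$ variationally. This value is strictly smaller for the process that uses all past data. The exponent $1-1/(2k)$ also decides whether convergence is uniform over $Q$-symmetric matrices approaching a Jordan block of size $k$.

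*AMS 2020 subject classifications:* Primary 62L20; Secondary 60F15, 34C10, 62H25.

*Keywords:* Data stream, Eigenvectors, Jordan block, Law of the iterated logarithm, Stochastic approximation.

## 1. Introduction

Suppose that a data stream supplies i.i.d. real $(p,p)$ matrices $A_1,A_2,\dots$ with unknown mean $B$. A leading eigenvector of $B$ can be estimated recursively by Oja's process
$$X_{n+1}=\frac{(I+a_nB_n)X_n}{|(I+a_nB_n)X_n|}.\tag{1}$$
We consider two inputs, the fresh observation and the running mean:
$$\text{(F)}\quad B_n=A_n,\qquad\qquad\text{(R)}\quad B_n=\frac{A_1+\dots+A_n}{n}.$$

We write $|\cdot|$ for Euclidean norms and the associated operator norms, and a.s. for almost surely. The notation $u_n\asymp v_n$ means that $u_n/v_n$ eventually stays between two positive constants. We put $t_n=\sum_{i<n}a_i$ and $U_n=\langle X_n,BX_n\rangle$. Given a positive definite $Q$, the matrix $B$ is $Q$-symmetric if $QB$ is symmetric.

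Oja and Karhunen [13] proved a.s. convergence for symmetric matrices under (F). The finite-sample theory also assumes a symmetric mean; see Jain et al. [7], Allen-Zhu and Li [1], and Gu et al. [6]. Monnez and Skiredj [12] treated $Q$-symmetric matrices with a simple largest eigenvalue $\lambda$ (see also [11]). Their theorem covers (F), under an excitation condition, and (R). It allows $a_n=an^{-\alpha}$ for every $\alpha\in(1/2,1]$, and it also gives convergence of $\sum a_n(\lambda-U_n)$. Their experiments favour the use of all past observations. For general square matrices, Tsuzuki and Ohki [17] proved that the noiseless flow approaches the dominant invariant subspace.

A matrix is $Q$-symmetric for some $Q$ exactly when it is diagonalizable over $\mathbb R$. The closure of this class consists of all matrices with real spectrum, and the direction of $X_n$ is computed without knowing $Q$. It is therefore natural to ask whether the theorem of [12] holds on the closure, and whether it holds uniformly in $Q$.

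Both answers depend on the steps. A Jordan block of size $k$ amplifies an error in its lower left entry by a factor of order $t_n^k$. After $n$ observations, that entry is known to within $(\log\log n/n)^{1/2}$. We show that the product of these two quantities governs convergence, and we identify its critical value for a single block.

Several ingredients come from earlier work. The diagonal rescaling of a noisy Jordan block was used to study Lyapunov exponents under weak stationary noise by Derrida and Gardner [4], Pinsky and Wihstutz [14], and Sadel and Schulz-Baldes [15]. Convergence under (R) above the critical exponent is a statement of Levinson type [3]. Focal points belong to the oscillation theory of two-term equations [5]. When $p=k=2$, the slope of $X_n$ follows a scalar recursion with a quadratically degenerate equilibrium. For such recursions with additive martingale noise, the exponent $3/4$ appears in Karatapanis [8]. To our knowledge, the threshold for general Jordan structure, the divergence under (R), and the iterated-logarithm thresholds for (1) are new.

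Section 2 states the theorems and Section 3 applies them. Section 4 concludes, and Section 5 contains the proofs.

## 2. Theorems of almost sure convergence and divergence

### 2.1. The critical exponent

Our assumption on the spectrum is the following.

(H1a) $B$ has a real eigenvalue $\lambda$, and its other eigenvalues have real parts less than $\lambda$. The largest Jordan block of $\lambda$ has size $k\ge2$.

Let $\Pi$ be the spectral projector of $\lambda$. Put $W_0=\ker(B-\lambda I)$, and let $W\subset W_0$ be the range of $(B-\lambda I)^{k-1}\Pi$. The *corner* of a matrix $A$ is
$$\Gamma(A)=(B-\lambda I)^{k-1}\Pi A\big|_{W_0}\in\operatorname{Hom}(W_0,W).$$
If $B$ is one Jordan block in standard form, $\Gamma(A)$ is the lower left entry of $A$. We further assume:

(H2a) The $A_n$ are i.i.d. and bounded, with mean $B$;

(H2b) The covariance of $\eta_n=\Gamma(A_n)$ on $\operatorname{Hom}(W_0,W)$ is nonsingular;

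(H2c) Almost surely, every $I+a_nB_n$ is invertible;

(H3) The sequence $(a_n)$ is deterministic, positive and nonincreasing;

(H4) $X_1$ has a density on $\mathbb R^p$ and is independent of $(A_n)$.

Since $\Gamma(B)=0$, the variables $\eta_n$ are centered. Assumption H2b holds whenever the entries of $A_n$ have a nonsingular covariance matrix. Assumption H2c holds whenever $a_1\operatorname{ess\,sup}|A_1|<1$. Put
$$\alpha_k=1-\frac1{2k}.$$

**Theorem 1.** *Assume H1a, H2a,b,c, H3, H4, and let $a_n\sim an^{-\alpha}$ with $a>0$ and $1/2<\alpha\le1$. Under either (F) or (R), the following hold a.s.*

(i) *If $\alpha>\alpha_k$, then $X_n$ converges to a unit eigenvector belonging to $W$, and $t_n(U_n-\lambda)\to k-1$.*

(ii) *If $\alpha\le\alpha_k$, then $(X_n)$ has at least two distinct limit points in $W_0$. It does not converge, even up to sign.*

In case (i), $\sum a_n(U_n-\lambda)=\infty$. Thus the series conclusion of [12] is lost even when the process converges.

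### 2.2. The critical constant

We now suppose that the leading eigenvector is unique up to scale.

(H1b) $\lambda$ has a single Jordan block, with unit eigenvector $V$.

Then $\eta_n$ is a real variable, and we denote its variance by $\sigma^2$. For $u:\mathbb R\to\mathbb R$, define
$$q_u(\tau)=\tau^{-k}u(\log\tau),\qquad \|u\|_F^2=2k\int u^2,\qquad \|u\|_R^2=\frac k2\int\Big(u^2+\frac{u'^2}{k^2}\Big),$$
with $\|u\|_R=\infty$ if $u\notin H^1(\mathbb R)$.

For a nonnegative, compactly supported $u\in L^2$, let $y_u$ be the solution of $y^{(k)}=-q_uy$ that equals $\tau^{k-1}$ near $0$. Call $u$ *focal* if $y_u^{(k-1)}$ vanishes somewhere on $(0,\infty)$. Set
$$\theta_F=\inf_{u\text{ focal}}\|u\|_F,\qquad\theta_R=\inf_{u\text{ focal}}\|u\|_R.$$
These constants depend only on $k$. We write $\theta_*$ and $\|\cdot\|$ for the constant and the norm of the input under consideration.

**Theorem 2.** *Assume H1a,b, H2a,b,c, H3, H4, and let*
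$$a_n\sim a\,n^{-\alpha_k}(\log\log n)^{-1/(2k)},\quad a>0,\qquad\theta=\sqrt2\,\sigma(2ka)^k.\tag{2}$$
*Under either (F) or (R), the following hold a.s.*

(i) *If $\theta<\theta_*$, then $X_n$ converges to $V$ or $-V$, with error $\asymp(\log\log n/n)^{1/(2k)}$.*

(ii) *If $\theta>\theta_*$, then both $V$ and $-V$ are limit points of $(X_n)$.*

**Proposition 3.** *For every $k\ge2$, we have $0<\theta_F<\infty$ and*
$$\frac12\le\frac{\theta_R}{\theta_F}\le\frac12e^{1/(2k)}<1.$$
*For $k=2$, $\theta_F=\sqrt{8/3}$.*

## 3. Application to the scope of the convergence theorem

Let $B$ be a Jordan block of size $k$ in standard form, and add independent symmetric signs $\pm\sigma$ to its lower left entry. Take $a_n=an^{-\alpha}$, with $a$ small and $1/2<\alpha\le\alpha_k$. Under (R), we have $B_n\to B$ and $\sum a_n|B_n-B|<\infty$ a.s. All hypotheses of [12, Theorem 1(ii)] hold except those on $B$, yet the process a.s. fails to converge. Since $k$ is arbitrary, $\alpha=1$ is the only exponent in $(1/2,1]$ that works for Jordan blocks of all sizes.

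### 3.1. Uniformity with respect to the metric

The threshold can also be seen among $Q$-symmetric matrices. Let $B'$ have $p$ distinct real eigenvalues, so that it is $Q$-symmetric for some $Q$, and let $V'$ be its leading unit eigenvector. Run (1) from $X_1$ with the observations $A_n-B+B'$, obtaining $(X'_n)$. For $0<\varepsilon<1$, define the settling time
$$\nu(B')=\sup\{n:\ \min_\pm|X'_n\pm V'|>\varepsilon\}.$$

**Corollary 4.** *In the setting of Theorem 1, suppose that $p=k$ and $a_1\operatorname{ess\,sup}|A_1|<1$.*

(i) *If $\alpha>\alpha_k$, then $\lim_{N\to\infty}\limsup_{B'\to B}\mathbb P(\nu(B')>N)=0$.*

(ii) *If $\alpha\le\alpha_k$, then $\nu(B')\to\infty$ a.s. as $B'\to B$.*

### 3.2. A fresh observation compared with all past observations

Theorem 2 and Proposition 3 immediately show that reusing past observations can destroy convergence.

**Corollary 5.** *In the setting of Theorem 2, there is a nonempty open interval of values of $a$ for which (F) converges a.s. and (R) a.s. does not, with the same data, steps and initial vector. For $k=2$, the critical value under (F) is $a_*=(192\sigma^2)^{-1/4}$, and the interval contains $[0.81\,a_*,a_*)$.*

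## 4. Conclusion

Under our assumptions, a leading Jordan block of size $k$ reduces the admissible exponents from $(1/2,1]$ to exactly $(1-1/(2k),1]$. For a single block, the running mean tolerates strictly smaller steps than a fresh observation.

These results delimit the general eigenvector theorem of [12]. They do not concern its PCA corollaries, where the mean matrix is always diagonalizable. We have not treated the equality $\theta=\theta_*$, or nonreal eigenvalues with real part $\lambda$.

## 5. Proofs

We first show that the rescaled process follows an equation $y^{(k)}=qy$, where $q$ comes from the corner of the noise. We then study this equation and determine which coefficients $q$ occur infinitely often.

Put $S_n=\eta_1+\dots+\eta_n$, and let $\Sigma$ be the covariance of $\eta_1$. Besides textbook results, we use two limit theorems.

**(S)** (Strassen [16]; for random vectors, combine with [2].) Almost surely, the paths $s\mapsto\Sigma^{-1/2}S_{\lfloor Ns\rfloor}/\sqrt{2N\log\log N}$ are relatively compact for locally uniform convergence on $[0,\infty)$. Their limit points are exactly the absolutely continuous $g$ with $g(0)=0$ and $\int_0^\infty|g'|^2\le1$.

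**(M)** (Mogul'skii [10].) Suppose that $\eta_n$ is real, $b_N/\sqrt N\to\infty$ and $b_N/N\to0$. For absolutely continuous $g$ with $g(0)=0$, and $T,\delta>0$,
$$\liminf_N\frac N{b_N^2}\log\mathbb P\Big(\sup_{s\le T}\big|S_{\lfloor Ns\rfloor}/b_N-g(s)\big|<\delta\Big)\ge-\frac1{2\sigma^2}\int_0^Tg'^2 .$$

For large $n$, the matrix $I+a_nB_n$ is a positive multiple of $I+a_n'(B_n-\lambda I)$, where $a'_n=a_n/(1+\lambda a_n)\sim a_n$ is nonincreasing. We may therefore assume $\lambda=0$.

A *trajectory* is a solution of $\tilde X_{n+1}=(I+a_nB_n)\tilde X_n$. By H2c, the trajectories form a $p$-dimensional space, parametrized by their value at any given time. By H4 and Fubini's theorem, for almost every realization of $(A_n)$ we may discard finitely many proper subspaces of trajectories. Constants in pathwise estimates may depend on the realization.

### Reduction to a differential equation

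Let $n_j=\min\{n:t_n\ge j\}$, and put
$$w_j=\sum_{n_j\le n<n_{j+1}}a_n\Gamma(B_n),\qquad
\rho_j=\begin{cases}a_{n_j}^{1/2}\,j^{1/(4k)}&\text{under (F)},\\ (\log\log n_j/n_j)^{1/2}&\text{under (R)}.\end{cases}$$
Let $P_{j,n}$ be the matrix that sends $\tilde X_{n_j}$ to $\tilde X_n$.

**Lemma 6.** *Almost surely, $P_{j,n}=e^{(t_n-t_{n_j})B}+O(\rho_j)$ uniformly for $n_j\le n\le n_{j+1}$. Moreover,*
$$P_{j,n_{j+1}}=e^B(I+\Delta_j),\qquad\Delta_j=O(\rho_j),\qquad\Gamma(\Delta_j)=w_j+O(\rho_j^2).$$

*Proof.* Let $G_n=\prod_{n_j\le i<n}(I+a_iB)$. Then $G_n=e^{(t_n-t_{n_j})B}+O(a_{n_j})$. Also $t_{n_{j+1}}-t_{n_j}=1+O(a_{n_j})$ and $a_{n_j}=O(\rho_j)$.

The bounded matrices $\Psi_n=G_n^{-1}P_{j,n}$ satisfy $\Psi_{n+1}=(I+a_n\zeta_n)\Psi_n$, where $\zeta_n=G_{n+1}^{-1}(B_n-B)G_n$. With sums over $n_j\le i<n$,
$$\Psi_n-I=\sum a_i\zeta_i\Psi_i,\qquad\Psi_n-I-\sum a_i\zeta_i=\sum a_i\zeta_i(\Psi_i-I).$$

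Under (R), the law of the iterated logarithm gives $\zeta_i=O(\rho_j)$. The two expressions are then $O(\rho_j)$ and $O(\rho_j^2)$.

Under (F), both expressions are martingales, and $\sum a_i^2=O(a_{n_j})$. By Burkholder's inequality, their maxima over $n$ have $L^{8k}$ norms $O(a_{n_j}^{1/2})$ and $O(a_{n_j})$. They exceed $\rho_j$ and $\rho_j^2$ with probability $O(j^{-2})$, so the Borel–Cantelli lemma gives the same bounds.

Finally, $B^k\Pi=0$ and $B|_{W_0}=0$. Multiplying a matrix on either side by $G_n^{\pm1}$ or $e^{-B}$ therefore preserves its corner. Hence $\Gamma(\zeta_n)=\Gamma(B_n)$ and $\Gamma(\Delta_j)=\Gamma(\Psi_{n_{j+1}}-I)$. ∎

If $\alpha=1$, then $\rho_j$ and $w_j$ decay exponentially in $j$. In that case we replace $\rho_j$ from now on by the larger sequence $j^{-k}$. Thus $(\rho_j)$ is always regularly varying with negative index.

Write $\tilde X_{n_j}=x_j+z_j$, where $x_j=\Pi\tilde X_{n_j}$. A Jordan basis identifies the range $\mathcal G$ of $\Pi$ with $W_0\times\dots\times W_{k-1}$, where $W_0\supset\dots\supset W_{k-1}=W$, in such a way that
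$$B(x^0,\dots,x^{k-1})=(x^1,\dots,x^{k-1},0).$$
The corner of a matrix is then its block from $x^0$ to $x^{k-1}$. For $w\in\operatorname{Hom}(W_0,W)$, put $\hat wx=(0,\dots,0,wx^0)$. Since $k\ge2$, the product of any two such operators is zero.

Choose $b\in(0,1)$ and auxiliary norms with $|e^Bz|_*\le b^2|z|_*$ on $\ker\Pi$ and $|e^Bx|_*\ge b|x|_*$ on $\mathcal G$.

**Lemma 7.** *Almost surely, there are $K_0,J_0$ with the following properties. Call a trajectory regular at $j\ge J_0$ if $x_j\ne0$ and $|z_j|_*\le K_0\rho_j|x_j|_*$. Regularity persists at later times, and the trajectories that are never regular lie in a proper subspace. Uniformly over trajectories regular at $j$,*
$$x_{j+1}=e^B(I+\hat w_j+\Delta'_j)x_j,\qquad\Delta'_j=O(\rho_j),\qquad\Gamma(\Delta'_j)=O(\rho_j^2).\tag{3}$$

*Proof.* Put $r_j=|z_j|_*/|x_j|_*$. For large $j$, Lemma 6 shows that $r_j\le1$ implies
$$|x_{j+1}|_*\ge(b-o(1))|x_j|_*,\qquad r_{j+1}\le b'r_j+C\rho_j,$$
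with a fixed $b'<1$. Since $\rho_{j+1}/\rho_j\to1$, for large $K_0$ regularity persists, and every trajectory with $r_j\le1$ at some $j\ge J_0$ becomes regular.

Any other trajectory satisfies $\limsup|\tilde X_{n_j}|^{1/j}\le b^2$. This condition defines a subspace that contains no regular trajectory. To obtain (3), write the term $\Pi\Delta_jz_j=O(\rho_j^2|x_j|)$ as a rank-one matrix applied to $x_j$. ∎

Define $D_Lx=(x^0,Lx^1,\dots,L^{k-1}x^{k-1})$. By the *data* of a function $y$ at $\tau$ we mean $(y,y',\dots,y^{(k-1)})(\tau)$.

**Lemma 8.** *Fix $T>1$. Consider a sequence of pairs $L\le J$ with $L\to\infty$ and $\delta_J=L^{k-1}\rho_J\to0$. For $1\le\tau\le T$, put*
$$j(\tau)=J+\lfloor(\tau-1)L\rfloor,\qquad\Phi_J(\tau)=L^{k-1}\sum_{J\le j<j(\tau)}w_j.$$
*Suppose that $\Phi_J(\tau)\to\int_1^\tau q$ uniformly, with $q$ integrable. For each $J$, take a trajectory regular at $J$, and suppose that $D_Lx_J\to Y\ne0$.*

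*Then $D_Lx_{j(\tau)}$ converges uniformly to the data of the solution of $y^{(k)}=qy$ with data $Y$ at $1$. If $q=0$, then*
$$D_Lx_{j(\tau)}=e^{(\tau-1)B}D_Lx_J+O\big(\delta_J+L^{-1}+\sup|\Phi_J|\big)|D_Lx_J|.\tag{4}$$

*Proof.* Put $Y_j=D_Lx_j$ and $c_j=L^{k-1}w_j=O(\delta_J)$. Conjugation by $D_L$ multiplies the corner by $L^{k-1}$, and every other block by at most $L^{k-2}$. Hence (3) becomes
$$Y_{j+1}=\big(I+B/L+\hat c_j+O((\delta_J+L^{-1})/L)\big)Y_j.$$
Set $f_j=\sum_{J\le i<j}c_i$ and $Z_j=(I-\hat f_j)Y_j$. Products of corner operators vanish, so
$$Z_{j+1}=Z_j+\frac1L\Big((I-\hat f_j)B(I+\hat f_j)+O(\delta_J+L^{-1})\Big)Z_j.$$
This is an Euler scheme whose coefficients converge uniformly to a continuous function. Gronwall's lemma gives its convergence, and gives (4) when $q=0$. Undoing the substitution in the limit yields $Y'=(B+\hat q)Y$. ∎

In this lemma, $y\not\equiv0$ on $[1,T]$. Since $L\to\infty$, we also have
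$$\tilde X_{n_{j(\tau)}}/|\tilde X_{n_{j(\tau)}}|\to y(\tau)/|y(\tau)|\in W_0\quad\text{whenever }y(\tau)\ne0.\tag{5}$$

When $\alpha\ge\alpha_k$, and also for the steps (2), we take $L=J$ and write $N=n_J$. If $\alpha<1$, then $a_N\asymp J/N$ and $J^k=O(\sqrt N)$. In all these cases,
$$J^{k-1}\rho_J=O(J^{-1/4}),\qquad\text{and in particular }\rho_J=o(1/J).\tag{6}$$

At the exponent $\alpha_k$, with or without the logarithmic factor, put $b_N=N/J^k$. Locally uniformly for $\tau,s\ge1$,
$$n_{j(\tau)}/N\to\tau^{2k},\qquad Na_{\lfloor Ns\rfloor}/J\to s^{1/(2k)-1}/(2k).$$
Suppose that $S_{\lfloor Ns\rfloor}/b_N\to g(s)$ uniformly on $[1,T^{2k}+1]$, with $g$ absolutely continuous. Then $\Phi_J\to\int_1^\cdot q$ uniformly, where
$$q(\tau)=g'(\tau^{2k})\ \text{ under (F)},\qquad q(\tau)=g(\tau^{2k})/\tau^{2k}\ \text{ under (R)}.\tag{7}$$
Under (F), this follows by summation by parts and the monotonicity of $a_n$. Under (R), it is convergence of Riemann sums.

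For real $g$ with $g(0)=0$ and $g'\in L^2(0,\infty)$, write the coefficient in (7) as $q_u$, and put $s=e^{2kx}$. Under (F), $g'(s)=s^{-1/2}u(x)$. Under (R), $g'(s)=\frac12s^{-1/2}(u+u'/k)(x)$, and Hardy's inequality gives $u\in L^2$, hence $u\in H^1$. In both cases,
$$\|u\|^2=\int_0^\infty g'^2.\tag{8}$$
Conversely, every compactly supported $u$ of finite norm arises in this way.

### Two lemmas on the limiting equation

For a real solution of $y^{(k)}=qy$, the ratios $r_i=y^{(i)}/y^{(k-1)}$ satisfy
$$r_i'=r_{i+1}-qr_0r_i\quad(0\le i\le k-2),\qquad r_{k-1}=1.\tag{9}$$
Suppose the initial data are positive. The lower derivatives stay positive as long as $y^{(k-1)}$ does, so the first zero of $y^{(k-1)}$ is a blow-up time of $r_0$.

We use below that $0<\theta_*<\infty$. This is part of Proposition 3, whose proof is independent of the other results.

**Lemma 9.** *Let $\theta<\theta_*$. There is $\gamma>1$ such that the cone*
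$$\mathcal C=\Big\{Y\in\mathbb R^k:\ Y^{k-1}>0,\ \ \tfrac12\le(k-1-i)!\,Y^i/Y^{k-1}\le\gamma\ \text{ for }0\le i\le k-2\Big\}$$
*has the following property. If $\|u\|\le\theta$ and $y^{(k)}=q_uy$ has data in $\mathcal C$ at $1$, then its data are positive on $[1,\infty)$. Moreover, $(\tau^iy^{(i)}(\tau))_{i<k}$ is interior to $\mathcal C$ for all large $\tau$.*

*Proof.* Fix a smooth, compactly supported $\beta\ge0$ with $q_\beta\ge1$ on $[1,2]$. Choose $\gamma>1$ and $\varepsilon>0$ with $\gamma(\theta+\varepsilon\|\beta\|)<\theta_*$. Given $H\ge1$, put
$$v=\gamma\big(\chi|u|+\varepsilon\beta(\cdot-\log H)\big).$$
Here $0\le\chi\le1$ is a compactly supported cutoff equal to $1$ on $[0,\log(2H)]$. If its slope is small enough, then $\|v\|<\theta_*$, so $v$ is not focal.

The ratios $\bar r_i$ of $y_v$ are therefore finite and positive on $(0,\infty)$. Since $\bar r_i'\ge\bar r_{i+1}$, we have $\bar r_i(1)\ge1/(k-1-i)!$. Put $R_i=\gamma\bar r_i$ for $i\le k-2$, and $R_{k-1}=1$. Then $R_i(1)\ge r_i(1)$, and on $[1,2H]$,
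$$R_i'\ge R_{i+1}+\big(|q_u|+\varepsilon H^{-k}\mathbf 1_{[H,2H]}\big)R_0R_i.$$
Meanwhile $r_i'\le r_{i+1}+|q_u|r_0r_i$, and this right side is nondecreasing in each nonnegative variable. By comparison, $r_i\le R_i$ on $[1,2H]$. As $H$ is arbitrary, the data of $y$ stay positive.

Integrating $R_0'\ge\varepsilon H^{-k}R_0^2$ over $[H,2H]$ gives $r_0(H)\le R_0(H)\le H^{k-1}/\varepsilon$. The functions $p_i(x)=e^{-(k-1-i)x}r_i(e^x)$ therefore satisfy, for $x\ge0$,
$$p_i'=p_{i+1}-(k-1-i+up_0)p_i,\qquad p_{k-1}=1,\qquad0<p_0\le1/\varepsilon.$$
Since $up_0\in L^2$, its $L^1$ norm on $[x,x+1]$ tends to $0$. Variation of constants and downward induction on $i$ give $p_i\to1/(k-1-i)!$. ∎

**Lemma 10.** (a) *Let $\theta>\theta_*$ and $Y\in\mathbb R^k\setminus\{0\}$. There is $u$, compactly supported in $(0,\infty)$ with $\|u\|<\theta$, such that the solution of $y^{(k)}=q_uy$ with data $Y$ at $1$ takes both signs on $[1,\infty)$.*

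(b) *Let $Y\in\mathcal G\setminus\{0\}$. There is an absolutely continuous $\operatorname{Hom}(W_0,W)$-valued $q$, compactly supported in $(1,\infty)$, such that the solution with data $Y$ at $1$ takes two nonzero values on $[1,\infty)$ with distinct directions $y/|y|$.*

*Proof.* (a) Beyond the support of the coefficient, a nonzero solution is a nonzero polynomial. Adding to $u$ a bump $\varepsilon\beta$ located further out changes the final value of $y^{(k-1)}$ by $\varepsilon\int q_\beta y+O(\varepsilon^2)$. If that final value is zero, an arbitrarily small change of $u$ can thus give it either sign.

Take a focal $v$ with $\|v\|<\theta$. If $y_v\ge0$ everywhere, then $y_v^{(k-1)}$ is nonincreasing, vanishes somewhere, and cannot end negative. It then ends at zero, and we make it end negative as above. In either case we obtain a compactly supported $u_1$ with $\|u_1\|<\theta$ such that the solution of $y^{(k)}=q_{u_1}y$ equal to $\tau^{k-1}$ near $0$ takes a negative value.

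Next, choose an arbitrarily small $u_0$, compactly supported in $(0,\infty)$, for which the solution from $Y$ ends as a polynomial $P$ of degree exactly $k-1$. Then $H^{1-k}P(H\tau)\to c\tau^{k-1}$ with $c\ne0$. By scaling and continuous dependence on the data, $u=u_0+u_1(\cdot-\log H)$ works for large $H$.

(b) If $q=0$ does not work, its solution is $y_0(\tau)v$, where $v$ is a unit vector and $y_0$ is a nonzero polynomial, nonnegative on $[1,\infty)$. If $W=\mathbb Rv$, take $q=q_uvv^\top$, with $u\in H^1$ given by (a) for the norm $\|\cdot\|_R$.

Otherwise choose $w\in W\setminus\mathbb Rv$ and a linear form $\ell$ with $\ell(v)=0$ and $\ell(w)=1$. Take $q=\varepsilon\beta(\tau)wv^\top$, where $\beta\ge0$ is a smooth bump supported in $(2,3)$. The final value of $\ell(y^{(k-1)})$ is $\varepsilon\int\beta y_0+O(\varepsilon^2)$, which is nonzero for small $\varepsilon>0$. Hence $y$ leaves $\mathbb Rv$. ∎

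### Proof of Theorem 1, first part

Take $L=J$ and $T=2$. For $\alpha<1$, the law of the iterated logarithm gives $\sup|\Phi_J|=O(J^k\sqrt{\log\log N/N})$, after a summation by parts under (F). This is $O(J^{-\varepsilon})$ for some $\varepsilon\in(0,1/4)$. The same bound holds for $\alpha=1$, where $w_j$ decays exponentially.

For a regular trajectory, put $Y_m=2^{-(k-1)m}D_{2^m}x_{2^m}$. By (4) and (6),
$$Y_{m+1}=\Lambda Y_m+O(2^{-\varepsilon m})|Y_m|,\qquad\Lambda=2^{1-k}D_2e^B.$$
For $v\in W_i$, the data at $1$ of $\tau^iv$ form an eigenvector of $\Lambda$ with eigenvalue $2^{i+1-k}$. These vectors span $\mathcal G$. Since the errors are summable, $Y_m$ is bounded and converges to the data at $1$ of $\tau^{k-1}v$ for some $v\in W$.

The limit $v$ depends linearly on the trajectory, and is zero for trajectories that are never regular. It is nonzero if we start at a late time $2^m$ with $z_{2^m}=0$ and $\Lambda Y_m=Y_m\ne0$. So $v\ne0$ outside a proper subspace.

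Using (4) between dyadic times, and then Lemma 6 and (6), we obtain
$$\tilde X_n=t_n^{k-1}(v+o(1)),\qquad B\tilde X_n=t_n^{k-2}\big((k-1)v+o(1)\big).$$
Both assertions follow. ∎

### Proof of Theorem 2, first part

Here $t_n\sim2ka(n/\log\log n)^{1/(2k)}$ and $b_N\sim\sigma\sqrt{2N\log\log N}/\theta$. By (S), (7) and (8), every sequence $J\to\infty$ has a subsequence along which Lemma 8 applies for all $T$, with $q=q_u$ and $\|u\|\le\theta$. Since $n_{J+1}/n_J\to1$, there is also a sequence along which $q=0$.

*Step 1: capture by the cone.* We claim that there are $J_1\ge J_0$ and $c>0$ with the following property. If a trajectory is regular at $J\ge J_1$ and $D_Jx_J\in\mathcal C$, then there is $J'>J$ with $D_{J'}x_{J'}\in\mathcal C$ and
$$\min_i\,j^ix_j^i\ge c|D_jx_j|\qquad\text{for }J\le j\le J'.\tag{10}$$

Otherwise, take counterexamples with $J\to\infty$ and $c\to0$, normalized by $|D_Jx_J|=1$. Along a subsequence, Lemma 8 shows that $D_{j(\tau)}x_{j(\tau)}\to(\tau^iy^{(i)}(\tau))_{i<k}$ locally uniformly, with $y$ as in Lemma 9. That lemma gives a contradiction.

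By iteration, (10) holds for all $j\ge J$. Call a trajectory *captured* if it or its negative satisfies the hypothesis of the claim. For a captured trajectory, $x_j^0$ eventually has constant sign and $x_j^i/x_j^0\asymp j^{-i}$. By Lemma 6 and (6), its direction converges to $V$ or $-V$, with error $\asymp1/t_n$.

*Step 2: almost every trajectory is captured.* Choose a trajectory $X^\circ$ with $z^\circ_{J_1}=0$ and $D_{J_1}x^\circ_{J_1}$ interior to $\mathcal C$. For any trajectory $\tilde X$ and small $\varepsilon>0$, both $X^\circ\pm\varepsilon\tilde X$ satisfy (10) for all $j\ge J_1$. Consequently,
$$|D_jx_j|=O(|D_jx_j^\circ|)=O\big(j^{k-1}(x_j^\circ)^{k-1}\big).$$

Fix a sequence of $J$ along which $q=0$. Suppose that $\tilde X$ is eventually regular but not captured. Then $J^{k-1}x_J^{k-1}=o(|D_Jx_J|)$ along this sequence. Indeed, otherwise some limit in Lemma 8 would be a polynomial of degree $k-1$, whose rescaled data eventually enter the interior of $\mathcal C$ or $-\mathcal C$. Hence, along the sequence,
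$$x_J^{k-1}=o\big((x_J^\circ)^{k-1}\big).$$

The same relation holds for trajectories that are never regular, by the growth bounds in the proof of Lemma 7. It defines a subspace that does not contain $X^\circ$. ∎

### Proof of Theorem 1, second part, and Theorem 2, second part

It suffices to find two distinct limit points in $W_0$. Under H1b, they must be $V$ and $-V$. Since $X_{n+1}-X_n\to0$, convergence up to sign would imply convergence.

*Step 1: choosing a coefficient from the past.* By Lemma 10, continuous dependence and compactness, there are $T$, finitely many coefficients $q_i$, and closed sets $C_i$ covering the unit sphere of $\mathcal G$, with the following property. The solution with coefficient $q_i$ and initial data in $C_i$ takes two distinct directions on $[1,T]$. For Theorem 2 we use part (a) of the lemma, so that $q_i=q_{u_i}$ with $\|u_i\|<\theta$.

Fix an integer $d>T+1$. Put $J_m=d^m$, $N_m=n_{J_m}$ and $\mathcal F_m=\sigma(X_1,A_n:n<N_m)$. With the scale $L$ specified below, let $i_m$ be the first index such that the direction of $D_Lx_{J_m}$ lies in $C_{i_m}$. Put $i_m=1$ if this vector is zero. The index $i_m$ is $\mathcal F_m$-measurable.

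In Steps 2 and 3 we prove that
$$\liminf_m\ \sup_{1\le\tau\le T}\Big|\Phi_{J_m}(\tau)-\int_1^\tau q_{i_m}\Big|=0\quad\text{a.s.}\tag{11}$$
Given (11), take a subsequence realizing it along which $i_m$ is constant and the directions converge. Lemma 8 and (5) then supply the two limit points.

*Step 2: input (F) with $\alpha<\alpha_k$.* For $J=J_m$ and $N=N_m$, take $L=a_N^{-1/(2k-1)}$. Then $L=o(J)$ because $\alpha<\alpha_k$. Also $L^{k-1}\rho_J=L^{-1/2}J^{1/(4k)}\to0$ because $\alpha>1/2$.

The sum $\Phi_J(\tau)$ involves $(\tau-1+o(1))L/a_N$ observations. Their weights are uniformly equivalent to $L^{k-1}a_N=(L/a_N)^{-1/2}$. By Donsker's theorem, $\Phi_J$ converges in law to a nondegenerate Brownian motion. The probability that it lies within any given $\delta>0$ of $\int_1^\cdot q_i$ is therefore bounded below, for each $i$ and large $m$.

The path $\Phi_{J_m}$ is independent of $\mathcal F_m$ and is $\mathcal F_{m+1}$-measurable. Lévy's conditional Borel–Cantelli lemma gives (11).

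*Step 3: either input at the exponent $\alpha_k$.* Take $L=J$. Let $g_i$ correspond to $q_i$ through (7), with $g_i=0$ on $[0,1]$. For $\delta>0$ and $N=N_m$, define
$$G_m=\{|S_{N-1}|\le\delta b_N\},\qquad E_{m,i}=\Big\{\sup_{1\le s\le T^{2k}+1}\Big|\frac{S_{\lfloor Ns\rfloor}-S_{N-1}}{b_N}-g_i(s)\Big|<\delta\Big\}.$$
We have $G_m\in\mathcal F_m$. The event $E_{m,i}$ is independent of $\mathcal F_m$ and belongs to $\mathcal F_{m+1}$ for large $m$.

Put $\pi_m=\min_i\mathbb P(E_{m,i})$. If $\sum_m\mathbf 1_{G_m}\pi_m=\infty$ a.s., Lévy's lemma shows that $G_m\cap E_{m,i_m}$ occurs infinitely often. Letting $\delta\downarrow0$ along a sequence and using (7) then gives (11). It remains to check that this series diverges.

For $a_n\sim an^{-\alpha_k}$, the ratio $b_N/\sqrt N$ has a positive limit. Donsker's theorem gives $\liminf\pi_m>0$. The central limit theorem and the Hewitt–Savage zero-one law show that $G_m$ occurs infinitely often a.s.

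For the steps (2), choose $\kappa<1$ with $\kappa>\max_i\|u_i\|^2/\theta^2$. Since $\log\log N_m\sim\log m$, (M) and (8) give $\pi_m\ge m^{-\kappa}$ for large $m$. Also $\mathbb P(G_m)\to1$. With probability tending to $1$, at least half of the events $G_m$, $M\le m\le2M$, therefore occur. Their contribution to the series is at least $(M/2)(2M)^{-\kappa}$, which tends to infinity. So the series diverges a.s.

*Step 4: input (R) with $\alpha<\alpha_k$.* This case is handled pathwise. Call an eventually regular trajectory *exceptional* if its direction has at most one limit point in $W_0$. We show that the exceptional trajectories lie in a proper subspace.

Given $q_0\in\operatorname{Hom}(W_0,W)$, (S) provides $\kappa>0$ and a sequence of integers $M$ such that, with $N=n_M$,
$$S_{\lfloor Ns\rfloor}/(N\rho_M)\to\kappa sq_0\quad\text{uniformly on }[0,1].$$
Put $L=\lfloor(\kappa\rho_M)^{-1/k}\rfloor$. The sequence $\rho_j^{1/k}$ is regularly varying with index $-\mu$, where $\mu=1/(2k(1-\alpha))<1$. Thus $M/L$ exceeds a positive power of $M$.

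For each $\varepsilon>0$, we have $L^kw_j\to q_0$ uniformly for $\varepsilon M\le j<M$. Lemma 8 therefore applies with $q=q_0$, for any choice of $J\in[\varepsilon M,M/2]$.

By (5), every resulting limit of an exceptional trajectory has the form $y_0v$. Here $y_0\ge0$, $y_0\not\equiv0$, and $v$ is the unique limit point in $W_0$. The equation forces $q_0v\in\mathbb Rv$. Since $q_0$ is arbitrary, $W=\mathbb Rv$. There are thus no exceptional trajectories unless $\dim W=1$. In that case, fix $q_0$ equal to $-I$ on $W$, and fix its sequence of $M$. Now $y_0^{(k)}=-y_0$.

A solution of this equation that is nonnegative on $[1,\infty)$ is a multiple of $e^{-\tau}$ if $k$ is odd, and is zero if $k$ is even. Indeed, any other solution is dominated by an oscillating pair of exponentials. By compactness, there is $T\ge2$ such that nonnegativity on $[1,T]$ forces the data to satisfy $|Y(2)|\le0.4\,|Y(1)|$. For an exceptional trajectory and large $M$, Lemma 8 then gives
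$$|D_Lx_{J+L}|\le\tfrac12|D_Lx_J|\qquad(\varepsilon M\le J\le M/2).$$
Take $\varepsilon<1/6$ and $J'=\lceil\varepsilon M\rceil+L\lfloor M/(3L)\rfloor$. Iterating,
$$\log|x_{J'}|\le\log|x_{\lceil\varepsilon M\rceil}|-\frac{\log2}3\,\frac ML+O(\log M).$$

To bound the first term, put $\ell_j=\rho_j^{-1/k}$, which is eventually nondecreasing. By (3),
$$|D_{\ell_{j+1}}x_{j+1}|\le(\ell_{j+1}/\ell_j)^{k-1}(1+C/\ell_j)\,|D_{\ell_j}x_j|.$$
Summing logarithms and using regular variation gives $\log|x_{\lceil\varepsilon M\rceil}|\le(C'\varepsilon^{1-\mu}+o(1))M/L$. The constant $C'$ depends neither on $\varepsilon$ nor on the trajectory. For a small fixed $\varepsilon$, every exceptional trajectory therefore satisfies
$$|x_{J'}|=O(e^{-M/(5L)})\quad\text{along the chosen sequence.}\tag{12}$$

Condition (12) defines a subspace. To see that it is proper, consider the trajectories with $z_{J_0}=0$. The nonzero ones are regular. On this space, $x_j\mapsto x_{j+1}$ is an invertible linear map of $\mathcal G$ with determinant $1+O(\rho_j)$. Since $\sum_{j\le M}\rho_j=o(M/L)$, the map $x_{J_0}\mapsto x_{J'}$ has determinant of modulus at least $e^{-o(M/L)}$. So (12) cannot hold for all vectors of a basis. ∎

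### Proof of Proposition 3

*Step 1: an integral equation.* Define
$$K(x)=\frac{e^{-(k-3/2)x}}{(k-1)!}\Big(e^{(k-1)x}-(e^x-1)_+^{k-1}\Big),\qquad\varphi_u(x)=e^{-(k-3/2)x}y_u(e^x).$$
The function $\tau^{k-1}-(\tau-1)_+^{k-1}$ is nonincreasing after division by $\tau^{k-1}$, and nondecreasing after division by $\tau^{k-2}$. Hence $\log K$ is $\frac12$-Lipschitz. Also $K(x)=O(e^{-|x|/2})$.

Integrate the identity $y_u^{(k-1)}(\tau)=y_u^{(k-1)}(\tau_1)+\int_\tau^{\tau_1}q_uy_u$ from $0$, a total of $k-1$ times. If $u$ is not focal, take $\tau_1$ large. This gives
$$\varphi_u\ge K*(u\varphi_u),\qquad\varphi_u>0.\tag{13}$$
If $u$ is focal, take $\tau_1=e^{x_1}$ to be the first zero of $y_u^{(k-1)}$. This gives
$$0<\varphi_u(x)=\int_{-\infty}^{x_1}K(x-x')u(x')\varphi_u(x')\,dx'\qquad(x\le x_1).\tag{14}$$

Let $x_0=\min\operatorname{supp}u$. Maximizing $\varphi_u$ on $[x_0,x_1]$ in (14) yields $\|K\|_2\|u\|_2\ge1$, so $\theta_F>0$. If $q_u\ge A>(k-1)!$ on $[1,2]$, the first ratio of $y_u$ cannot remain finite up to $2$, since $r_0(1)\ge1/(k-1)!$ and $r_0'\ge Ar_0^2$. Such a $u$ is focal, so $\theta_F<\infty$.

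*Step 2: comparison of the constants.* The inequality $\|u\|_R\ge\frac12\|u\|_F$ gives the lower bound.

For the upper bound, let $u$ be focal. Let $h,h'$ be independent exponential variables of rate $k$, each conditioned to be at most $H$. Put $\bar u(x)=\mathbb E\,u(x-h)$. Then
$$\bar u+\frac{\bar u'}k=\frac{u-e^{-kH}u(\cdot-H)}{1-e^{-kH}},$$
so $\|\bar u\|_R\to\frac12\|u\|_F$ as $H\to\infty$. Also $\mathbb E|h-h'|\to1/k$. Fix $\gamma>e^{1/(2k)}$, and take $H$ so large that $c=\gamma e^{-\mathbb E|h-h'|/2}>1$.

Suppose that $\gamma\bar u$ is not focal. Put $\varphi=\varphi_{\gamma\bar u}$ and $\psi(x)=\exp\mathbb E\log\varphi(x+h)$. By (13), the Lipschitz bound, and Jensen's inequality in $h'$,
$$\varphi(x+h)\ge\gamma\,e^{-\mathbb E[|h-h'|\,\mid\, h]/2}\,\big(K*(u\psi)\big)(x).$$
Taking logarithms and averaging over $h$ gives $\psi\ge c\,K*(u\psi)$. This contradicts (14) at a maximum point of $\varphi_u/\psi$ on $[x_0,x_1]$. Hence $\gamma\bar u$ is focal, and the upper bound follows.

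*Step 3: the case $k=2$.* The value is a case of Keller's inequality [9], and we give a direct derivation. In the variable $x=\log\tau$, the function $f=\tau y_u'/y_u$ satisfies $f'=f(1-f)-u$. It starts at $1$, and $u$ is focal exactly when $f$ reaches $0$. Since $u^2\ge-4f(1-f)f'$, every focal $u$ has
$$\int u^2\ge4\int_0^1f(1-f)\,df=\frac23.$$
The paths with $f'=-f(1-f)-\varepsilon$, run from $1$ to $0$, approach this bound as $\varepsilon\downarrow0$. Thus $\theta_F^2=4\cdot\frac23$. ∎

### Proof of Corollary 4

As $B'\to B$, every limit point of $V'$ is $V$ or $-V$. For each fixed $n$, $X'_n\to X_n$.

If $\alpha\le\alpha_k$, both $V$ and $-V$ are limit points of $(X_n)$. Since $X_{n+1}-X_n\to0$, some limit point is orthogonal to $V$. This proves (ii).

Now let $\alpha>\alpha_k$. Order the eigenvalues of $B'$ as $\lambda'_0<\dots<\lambda'_{k-1}$. Starting from the last vector $e_{k-1}$ of the Jordan basis of $B$, define $e'_{k-1}=e_{k-1}$ and $e'_{i-1}=(B'-\lambda_i'I)e'_i$. This basis converges to the Jordan basis as $B'\to B$. In it, after the shift by $\lambda'_{k-1}$,
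$$(B'x)^i=x^{i+1}-\mu_ix^i,\qquad x^k=0,\quad\mu_i\ge0,\quad\mu_{k-1}=0,\quad\mu_i\to0.$$
The shift changes the late steps by a factor between $1/2$ and $2$.

Fix a large $J$ and put $N=n_J$. By the proof of Theorem 1(i), with probability tending to $1$ as $J\to\infty$, one of $\pm X_N$ has positive coordinates with $J/k<x^i/x^{i+1}<2J$. The same holds for $X_N'$, up to an event whose probability vanishes as $B'\to B$. Condition on such an $X'_N$, with positive sign. Suppose that all $\mu_i\le1/J$, and define
$$\bar x_N=X'_N,\qquad\bar x_{n+1}=(I+a_nB')\bar x_n.$$

These matrices have nonnegative entries. The coordinate $\bar x_n^{k-1}$ is constant, and $0<\bar x_n^i\le Ct_n^{k-1-i}\bar x_n^{k-1}$. Put $c_i=2^{i-k}/k$. The inequalities $d_n^i:=\bar x_n^i-c_iJ\bar x_n^{i+1}\ge0$, $i\le k-2$, persist, because they imply
$$d^i_{n+1}\ge(1-a_n\mu_i)d_n^i+a_n\big(1-c_i-c_i/c_{i+1}\big)\bar x_n^{i+1}.$$
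Thus the direction of $\bar x_n$ stays within $O(1/J)$ of that of $e'_0$, and $\bar x_n^i\ge\bar x_n^{k-1}$ when $J$ is large.

Divide the noisy trajectory started at $X'_N$ by $\bar x_n$, coordinate by coordinate. The quotient satisfies
$$v_N=\mathbf 1,\qquad v_{n+1}=P_nv_n+a_n\Xi_nv_n.$$
Here $P_n$ is a stochastic matrix determined by $X_N'$. The matrix $\Xi_n$ is linear in $B_n-B$, with $|\Xi_n|\le Ct_n^{k-1}|B_n-B|$. Stochastic matrices do not increase the supremum distance to $\mathbf 1$.

Under (R), $\sum_{n\ge N}a_nt_n^{k-1}|B_n-B|\to0$ a.s. as $N\to\infty$, because $\alpha>\alpha_k$.

Under (F), suppress the noise once $v_n$ leaves $[0,2]^k$. Let $M=2^lN$ with $l\ge0$, and fix $n\in[M,2M]$. Then $v_n-P_{n-1}\cdots P_Mv_M$ is a sum of martingale differences. Their squared bounds add up to $O(Ma_M^2t_M^{2k-2})=O(M^{-3\delta})$ for some $\delta>0$. By Azuma's inequality, the probability that any of these sums exceeds $M^{-\delta}$ is $O(Me^{-cM^\delta})$. Summed over $l$, both these probabilities and the bounds $M^{-\delta}$ tend to $0$ as $N\to\infty$.

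For both inputs, therefore, $v_n\in[1/2,3/2]^k$ for all $n\ge N$ with probability tending to $1$, uniformly over the matrices $B'$ considered. On this event, $X'_n$ stays within $O(1/J)$ of $\pm e_0'/|e_0'|$. Both this vector and $V'$ approach $\pm V$ as $B'\to B$, which proves (i). ∎
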